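# The Price of Hypervolume Scalarization in Multi-Objective Black Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to optimize $k$ black box objectives is to combine them into one scalar and hand it to a single-objective optimizer. Golovin and Zhang showed that hypervolume scalarizations turn a guarantee for the scalarized problems into convergence to the Pareto frontier. An optimizer, however, usually comes with a guarantee for the individual objectives, and scalarizing can leave their function class. We determine how much of the guarantee survives.

Suppose the objectives lie in a convex symmetric class on which one objective can be maximized to error $O(T^{-\alpha})$ with $T$ evaluations. In the worst case over such classes, the optimal error for a hypervolume scalarization is $\widetilde\Theta(T^{-(\alpha-1/2)/k})$ when $\alpha>1/2$. It collapses to $\Theta((\log T)^{-\alpha})$ when $\alpha\le1/2$. For balls of reproducing kernel Hilbert spaces it is $\widetilde\Theta(T^{-\alpha/k})$. The collapse occurs already with two objectives, and for every scalarization that has two non-parallel gradients. We also determine the optimal hypervolume error when the weights may change at every step. The division by $k$ then disappears, while the loss of $1/2$ and the collapse remain.

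## 1 Introduction

Much of the theory of black box optimization concerns one objective. Given a class of plausible functions, such as a ball in a Sobolev space or in a reproducing kernel Hilbert space (RKHS), it tells us how fast the error can decrease with the number of evaluations [Nov88, Bul11]. Applications often have several objectives $F(x)=(f_1(x),\dots,f_k(x))$. The goal is then to approximate the Pareto frontier, and progress is commonly measured by the hypervolume indicator [ZT99]. One would like to reuse the single-objective algorithms, together with their rates.

Scalarization is the usual means of doing so [Kno06, PKP19]. Golovin and Zhang [GZ20] introduced the hypervolume scalarization
$$s_\lambda(y)=\min_i\,(y_i/\lambda_i)^k,\qquad y\ge0,$$
and proved that its maximum, averaged over random weights $\lambda$, is proportional to the hypervolume. They derived a general reduction (their Algorithm 2 and Theorem 9), which runs a single-objective optimizer for $T$ steps on each of $l$ random scalarizations. If every run has error $\epsilon_T$, then $l=\widetilde O(\epsilon_T^{-(k+1)})$ runs give hypervolume error $O(\epsilon_T)$. They present this as a way to convert any convergent single-objective method, and they ask whether the factor $l$ can be removed.

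The hypothesis of that theorem concerns the function $s_\lambda\circ F$, whereas a known rate concerns the functions $f_i$. The difference is harmless for Lipschitz classes, where Chebyshev scalarization has a finite-time analysis [AS18]. But a minimum of RKHS functions need not lie in the RKHS, and its value does not say which objective attained it.

Later work leaves this gap open. Zhang [Zha24] gives exact maximizers of $T$ random scalarizations a hypervolume error bound of $O(T^{-1/(k+1)})$. He also shows that any $T$ points can incur error $\Omega(T^{-1/(k-1)})$, and he analyzes linear bandits with all objectives observed. Chugh [Chu22] and Astudillo and Frazier [AF19] find experimentally that modeling the objectives separately can beat modeling the combined value. To our knowledge, the rate that a scalarized problem inherits from its objectives has not been determined.

### 1.1 Our contributions

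We consider *balls*, meaning convex symmetric classes of bounded functions. A ball has *rate $\alpha$* if a single objective in it can be maximized to error $O(T^{-\alpha})$. Our first result gives the best $\epsilon_T$ that can be supplied to the reduction of [GZ20].

**Theorem 1** (Informal Restatement of Theorem 12). *In the worst case over balls of rate $\alpha$, the optimal error for maximizing $s_\lambda\circ F$ from $T$ of its values is*

- *$\widetilde\Theta(T^{-\alpha/k})$ for RKHS balls;*
- *$\widetilde\Theta(T^{-(\alpha-1/2)/k})$ for general balls with $\alpha>1/2$;*
- *$\Theta((\log T)^{-\alpha})$ for general balls with $\alpha\le1/2$.*

The first case is attained by additive Matérn kernels, a standard model in Bayesian optimization [KSP15]. In the last case, each objective is solved with $O(\epsilon^{-1/\alpha})$ evaluations, while their scalarization needs $\exp(\Theta(\epsilon^{-1/\alpha}))$. Smoothing or augmenting the scalarization does not help.

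**Theorem 2** (Informal Restatement of Theorem 13). *One ball of rate $\alpha$ forces error $\Omega(T^{-(\alpha-1/2)})$ if $\alpha>1/2$, and $\Omega((\log T)^{-\alpha})$ if $\alpha\le1/2$, for every scalarization with two linearly independent gradients.*

We then allow arbitrary changes to the reduction: the algorithm may choose a new weight at every step and pool all its observations.

**Theorem 3** (Informal Restatement of Theorem 14). *In the worst case over balls of rate $\alpha$, the optimal hypervolume error after $T$ evaluations in total is as follows.*

| Class | Observing $F(x_t)$ | Observing $s_{\lambda_t}(F(x_t))$ |
|---|---|---|
| RKHS balls | $\Theta(T^{-\alpha}+T^{-\frac1{k-1}})$ | $\widetilde\Theta(T^{-\alpha}+T^{-\frac1{k-1}})$ |
| All balls, $\alpha>\frac12$ | $\Theta(T^{-\alpha}+T^{-\frac1{k-1}})$ | $\widetilde\Theta(T^{-(\alpha-\frac12)}+T^{-\frac1{k-1}})$ |
| All balls, $\alpha\le\frac12$ | $\Theta(T^{-\alpha}+T^{-\frac1{k-1}})$ | $\Theta((\log T)^{-\alpha})$ |

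These results do not contradict the conditional statement in [GZ20, Theorem 9]. They show when its hypothesis can be met, and how far any replacement can go. In summary, we contribute:

- A conversion from any single-objective rate on a ball to a rate for its hypervolume scalarizations, with matching lower bounds.
- A threshold at $\alpha=1/2$, at and below which nonlinear scalarization can have an exponential cost.
- An algorithm that sees only scalarized values and replaces the factor $l$ by an additive term, at the optimal rate up to logarithms.

## 2 Preliminaries

Fix $k\ge2$ and $\alpha>0$. Inequalities between vectors are coordinatewise, $e_i$ is the $i$-th unit vector, and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. Weights satisfy $\lambda>0$ and $\|\lambda\|_2=1$. For $Y\subseteq[0,1]^k$, the hypervolume $\mathcal{HV}(Y)$ is the volume of $\bigcup_{y\in Y}[0,y]$, so the reference point is the origin.

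A **ball** on a set $\mathcal X$ is a nonempty convex class $\mathcal B=-\mathcal B$ of functions $\mathcal X\to[-1,1]$. It is a **kernel ball** if
$$\mathcal B=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$$
for a map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space. These are the unit balls of RKHSs whose kernels are bounded by $1$.

**Definition 4.** A ball $\mathcal B$ has **rate $\alpha$**, with constant $K\ge1$, if for every $T\ge1$ some deterministic adaptive algorithm evaluates any $f\in\mathcal B$ at no more than $T$ points, one of which has value at least $\sup f-KT^{-\alpha}$.

For such a ball, put
$$\beta=\begin{cases}\alpha&\text{for kernel balls},\\ \alpha-\tfrac12&\text{otherwise},\end{cases}\qquad\qquad \omega=(k-1)(\beta+1).$$
Constants in $O$, $\Omega$ and $\Theta$ may depend on $k$, $\alpha$ and $K$. A tilde also hides powers of $\log T$. We take $T\ge2$ in all asymptotic bounds.

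We use two classical facts. The first is the equivalence of optimization and uniform approximation [Was84, Nov88], combined with the Smolyak–Bakhvalov lemma [Bak71]. The second is a case of Carl's inequality [Car81]. Both are proved in the appendix.

**Lemma 5** (Linear Recovery). *Let $\mathcal B$ have rate $\alpha$. For each $n$ there are a set $S_n$ of at most $n$ points and a linear rule that reconstructs every $f\in\mathcal B$ from $f|_{S_n}$ with uniform error at most $Kn^{-\alpha}$. Conversely, if linear rules using $O(n)$ values achieve uniform error $O(n^{-\alpha})$, then $\mathcal B$ has rate $\alpha$.*

**Lemma 6** (Nets). *Let $\mathcal B$ have rate $\alpha$. There is a set of at most $T$ points such that every $x\in\mathcal X$ has a partner $x'$ in the set with $\sup_{f\in\mathcal B}|f(x)-f(x')|=O((\log T)^{-\alpha})$.*

### 2.1 Scalarization with Single-Objective Optimization

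An **instance** of $\mathcal B$ is a map $F=(f_1,\dots,f_k)\in\mathcal B^k$ with $F\ge0$. Thus $F(\mathcal X)\subseteq[0,1]^k$, as in [GZ20, Theorem 9]. An algorithm knows $\mathcal B$, has unlimited computation, and queries $x_1,\dots,x_T$ adaptively. There are three kinds of feedback.

- **Fixed weight.** A weight $\lambda$ is given, and the algorithm sees $s_\lambda(F(x_t))$. This is the view of the subroutine in [GZ20, Algorithm 2].
- **Free weights.** The algorithm chooses $\lambda_t$ together with $x_t$, and sees $s_{\lambda_t}(F(x_t))$. This includes that whole algorithm, with any subroutine and any weight distribution.
- **Vector.** The algorithm sees $F(x_t)$.

Write $X_T=\{x_1,\dots,x_T\}$. The scalarized regret and the hypervolume error are
$$r_\lambda(X_T)=\sup_{x\in\mathcal X}s_\lambda(F(x))-\max_{x\in X_T}s_\lambda(F(x)),\qquad R(X_T)=\mathcal{HV}(F(\mathcal X))-\mathcal{HV}(F(X_T)).$$
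Our upper bounds are deterministic. Our lower bounds hold in expectation against randomized algorithms, by the following standard argument.

**Lemma 7** (Search). *Let $(F_u)_{u\in U}$ be a finite family of instances with $|U|\ge2T$, and let $G_u\subseteq\mathcal X$ be disjoint sets. Suppose each query has a default answer, independent of $u$, which $F_u$ gives whenever the queried point is outside $G_u$. Then every randomized algorithm has a $u$ for which $X_T\cap G_u=\emptyset$ with probability at least $1/2$.*

*Proof.* Fix the random bits and give the default answer to every query. The resulting points meet at most $T$ of the sets $G_u$. For every other $u$, this is also the run on $F_u$. Average over $u$ and the random bits. ∎

## 3 Hypervolume Scalarization of Function Classes

Observing $y=\min_if_i(x)/\lambda_i$ tells us that
$$\prod_i\bigl(f_i(x)-\lambda_iy\bigr)=0.$$
This equation no longer depends on which objective attained the minimum. The same device underlies generalized principal component analysis [VMS05]. The next lemma bounds how independent such equations can be.

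**Lemma 8** (Product Determinants). *Let $\mathcal B$ have rate $\alpha$ and suppose $\beta>0$. For $i\in[k]$ and $t\in[N]$, take any $g^i_t\in\mathcal B$, $\mu^i_t\in[-1,1]$ and $x_t\in\mathcal X$. Then the matrix*
$$M_{tt'}=\prod_{i=1}^k\bigl(g^i_t(x_{t'})-\mu^i_{t'}\bigr)$$
*satisfies $|\det M|^{1/N}=O(N^{-\beta}\log^\omega(eN))$.*

The proof, in the appendix, expands the product by levels as in Smolyak's sparse grids [Smo63]. Determinants of triangular matrices play a similar role in the analysis of greedy approximation, where passing from Hilbert to Banach spaces also costs $1/2$ in the exponent [DPW13].

We next construct the two balls used in the lower bounds. Let $\kappa_\alpha$ be the Matérn kernel of smoothness $\alpha$ on $[0,1]$, with $\kappa_\alpha(t,t)=1$. Let $\mathcal B_{\rm add}$ be the kernel ball on $[0,1]^k$ with kernel $\frac1k\sum_i\kappa_\alpha(x_i,x_i')$. Fix a smooth bump $\chi\ge0$, supported in $(0,1)$, with maximum $1$.

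**Lemma 9** (Additive Kernels). *The ball $\mathcal B_{\rm add}$ has rate $\alpha$. There is a constant $\tau_0>0$ such that it contains*
$$x\mapsto\tau_0\bigl(c+c'n^{-\alpha}\chi(nx_i-u+1)\bigr)$$
*for all $c,c'\in[0,1]$, $n\ge1$, $u\in[n]$ and $i\in[k]$.*

The second ball contains much taller spikes. A single-objective optimizer can locate them by reading a short sketch stored at auxiliary points. A nonlinear scalarization will hide that sketch. The spike at position $u\in\mathbb N=\{1,2,\dots\}$ has height
$$a_u=\begin{cases}u^{-(\alpha-1/2)}&\text{if }\alpha>1/2,\\ (\log(u+2))^{-\alpha}&\text{if }\alpha\le1/2.\end{cases}$$
This sequence is decreasing and at most $1$.

**Lemma 10** (Sketches). *There is a constant $C_0$ such that, for each $j\ge1$, some map $\psi_j:\mathbb N\to\mathbb R^{d_j}$ with $d_j\le2\cdot4^j$ satisfies*
$$\|\psi_j(u)\|_2^2=a_u,\qquad|\langle\psi_j(u),\psi_j(v)\rangle|\le C_04^{-\alpha j}\quad(u\ne v).$$

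The lemma exploits the known square-root gap between approximating a class by a subspace and recovering it from point values; see [KPUU24].

Let $H=\{(i,j,\ell):i\in[k],\ j\ge1,\ \ell\in[d_j]\}$, and call $j$ the *level* of $(i,j,\ell)$. Define the countable domain
$$\mathcal X_*=\mathbb N^k\ \sqcup\ \bigl(H\times\{1,2\}\bigr)\ \sqcup\ \{o_0,o_1,o_2\}.$$
We call the points $(h,b)\in H\times\{1,2\}$ *shares*, and $o_0,o_1,o_2$ *anchors*. For a function $f$ on $\mathcal X_*$ and $h\in H$, put
$$c_f(h)=\sum_{b=1}^2\bigl(f(h,b)-f(o_b)\bigr).$$
For $j\ge1$, define a linear operator $P_j$ by
$$P_jf(x)=\begin{cases}f(o_0)+4^{\alpha j}\sum_{i,\ell}c_f(i,j,\ell)\,\psi_j(x_i)_\ell&\text{if }x\in\mathbb N^k,\\ f(x)&\text{if $x$ is an anchor or a share of level at most $j$},\\ f(o_b)&\text{if $x=(h,b)$ has level above $j$}.\end{cases}$$
The second ball is
$$\mathcal B_*=\bigl\{f:\mathcal X_*\to[-1,1]\ :\ \|f-P_jf\|_\infty\le4^{-\alpha j}\text{ for all }j\ge1\bigr\}.$$
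This class is convex and symmetric, and $P_j$ uses $O(4^j)$ values. By Lemma 5, $\mathcal B_*$ has rate $\alpha$. The coefficients of $P_j$ are at most $4^{O(j)}$, so this rate needs only $O(\log T)$ bits of each value.

**Lemma 11** (Split Instances). *Take $w,p_1,p_2\in[0,1]^k$, directions $v_1,\dots,v_k\in[-1,1]^k$, a position $u\in\mathbb N^k$, and $\Lambda\ge1$. Let $0<\tau\le1/(kC_0+\Lambda)$. Suppose the maps $\eta_1,\eta_2$ satisfy*
$$\eta_1(m)+\eta_2(m)=m,\qquad\|\eta_b(m)\|_\infty\le\Lambda\|m\|_\infty\qquad\text{whenever }\|m\|_\infty\le\tau.$$
*For $h=(i,j,\ell)$, let $m_h=\tau4^{-\alpha j}\psi_j(u_i)_\ell\,v_i$. Define $F(o_0)=w$, and for $b=1,2$ and $x\in\mathbb N^k$ define*
$$F(o_b)=p_b,\qquad F(h,b)=p_b+\eta_b(m_h),\qquad F(x)=w+\tau\sum_{i=1}^ka_{u_i}\mathbf 1[x_i=u_i]\,v_i.$$
*If $F$ takes values in $[0,1]^k$, then it is an instance of $\mathcal B_*$.*

*Proof.* Apply $c$ and $P_j$ to each coordinate of $F$. Since $c_F(h)=m_h$, for $x\in\mathbb N^k$ we have
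$$P_jF(x)=w+\tau\sum_i\langle\psi_j(u_i),\psi_j(x_i)\rangle\,v_i.$$
By Lemma 10, this is within $\tau kC_04^{-\alpha j}$ of $F(x)$ in every coordinate. At a share of level above $j$, the difference is at most $\Lambda\tau4^{-\alpha j}$. At all other points it is zero. ∎

For hypervolume scalarizations we use the **standard split**
$$p_b=\tfrac14(\mathbf 1-e_b),\qquad\eta_2(m)=m_1e_1,\qquad\eta_1(m)=m-m_1e_1,\qquad\tau=\min\{\tfrac14,(kC_0+1)^{-1}\}.$$
With this choice, $F(h,b)$ and $F(o_b)$ lie in $[0,\frac12]^k$ and have $b$-th coordinate zero, for $b=1,2$. Every $s_\lambda$ therefore vanishes on them, although together they determine $u_i$ for each $i$ with $v_i\ne0$.

## 4 Scalarized Regret Bounds

For a fixed weight, write $g_F(x)=\min_if_i(x)/\lambda_i$, so that $s_\lambda\circ F=g_F^k$. Some $\lambda_i$ is at least $k^{-1/2}$, so $0\le g_F\le\sqrt k$. Our upper bound uses the familiar principle of optimism [RV13].

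> **Algorithm 1: Optimism with a Fixed Scalarization**
>
> **Input:** ball $\mathcal B$, weight $\lambda$, budget $T$.
>
> For $t=1,\dots,T$:
> 1. Let $\mathcal C_t$ be the set of instances $F'$ with $g_{F'}(x_{t'})=y_{t'}$ for all $t'<t$.
> 2. Choose $(F^t,x_t)\in\mathcal C_t\times\mathcal X$ maximizing $g_{F^t}(x_t)$ to within $2^{-T}$.
> 3. Query $x_t$ and set $y_t=s_\lambda(F(x_t))^{1/k}$.

**Theorem 12.** *Consider fixed weight feedback with any weight $\lambda$.*

*(a) Let $\mathcal B$ have rate $\alpha$. If $\beta>0$, Algorithm 1 guarantees*
$$r_\lambda(X_T)=O\bigl((\lambda_1\cdots\lambda_k)^{-1/k}\,T^{-\beta/k}\log^{\omega/k}T\bigr).$$
*For every $\alpha$, a nonadaptive algorithm guarantees $r_\lambda(X_T)=O((\log T)^{-\alpha}/\min_i\lambda_i)$.*

*(b) Every randomized algorithm for $\mathcal B_{\rm add}$ has an instance with $\mathbb E\,r_\lambda(X_T)=\Omega(T^{-\alpha/k})$.*

*(c) Every randomized algorithm for $\mathcal B_*$ has an instance with*
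$$\mathbb E\,r_\lambda(X_T)=\begin{cases}\Omega(T^{-(\alpha-1/2)/k})&\text{if }\alpha>1/2,\\ \Omega((\log T)^{-\alpha})&\text{if }\alpha\le1/2.\end{cases}$$

*The constants in (b) and (c) do not depend on $\lambda$.*

*Proof.* (a) Let $\Delta=\sup g_F-\max_ty_t$. Since $g_F\le\sqrt k$, we have $r_\lambda(X_T)\le k^{(k+1)/2}\Delta$. We may assume that $\Delta>2^{-T}$. Define
$$M_{tt'}=\prod_i\bigl(f^t_i(x_{t'})-\lambda_iy_{t'}\bigr),\qquad t,t'\in[T],$$
where $f^t_i$ are the coordinates of $F^t$. Lemma 8 applies, because $0\le\lambda_iy_{t'}\le f_i(x_{t'})\le1$.

If $t'<t$, then $g_{F^t}(x_{t'})=y_{t'}$, so one factor of $M_{tt'}$ vanishes. Hence $M$ is triangular. The true instance belongs to $\mathcal C_t$, so
$$g_{F^t}(x_t)\ge\sup g_F-2^{-T}\ge y_t+\Delta-2^{-T}.$$
The $i$-th factor of $M_{tt}$ is therefore at least $\lambda_i(\Delta-2^{-T})$. It follows that
$$(\Delta-2^{-T})^k\prod_i\lambda_i\le|\det M|^{1/T}=O(T^{-\beta}\log^\omega T),$$
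which gives the first bound. For the second, query the net of Lemma 6.

(b) Let $n=\lceil(2T)^{1/k}\rceil$. For $u\in[n]^k$, Lemma 9 provides the instance
$$f_i(x)=\tau_0\bigl(\lambda_i+n^{-\alpha}\chi(nx_i-u_i+1)\bigr).$$
Let $G_u=\prod_i((u_i-1)/n,\,u_i/n)$. Outside $G_u$ some bump vanishes, so the scalarization equals $\tau_0^k$. At a point where all the bumps peak, it is at least $\tau_0^k(1+n^{-\alpha})^k$. Lemma 7 gives expected regret at least $\tau_0^kn^{-\alpha}/2$.

(c) With the same $n$ and $u\in[n]^k$, apply Lemma 11 with the standard split, $w=\lambda/2$ and $v_i=e_i$. Let $G_u=\{u\}$. The scalarization is zero at the shares and at $o_1,o_2$. It equals $2^{-k}$ at $o_0$ and throughout $\mathbb N^k\setminus\{u\}$. At $u$ it is at least $(\frac12+\tau a_n)^k$. Lemma 7 gives expected regret $\Omega(a_n)$, which is the claimed bound. ∎

The rate in (b) is that of an unrestricted Matérn function of $k$ variables [Bul11]. In this example, scalarization removes the whole benefit of additivity.

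A linear scalarization, with nonnegative weights summing to one, maps $\mathcal B^k$ into $\mathcal B$ and so preserves its rate. The next theorem shows that two non-parallel gradients already rule this out. It also shows that the collapse does not require objectives at the reference point.

**Theorem 13.** *Let $s:[0,1]^k\to\mathbb R$ be continuously differentiable near two points $p_1,p_2\in(0,1)^k$, with $\nabla s(p_1)$ and $\nabla s(p_2)$ linearly independent. There is $c_s>0$, independent of $T$, such that every randomized algorithm observing only $s(F(x_t))$ has an instance of $\mathcal B_*$ with*
$$\mathbb E\Bigl[\sup_xs(F(x))-\max_{x\in X_T}s(F(x))\Bigr]\ge c_s\,a_{2T}.$$
*The instance takes its values in any prescribed neighborhood of $\{p_1,p_2\}$, with $c_s$ depending on the neighborhood.*

*Proof.* Assume $s(p_1)\ge s(p_2)$. For $m\in\mathbb R^k$, consider the two equations
$$s(p_1+\eta)=s(p_1),\qquad s(p_2+m-\eta)=s(p_2),$$
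where $\eta$ ranges over the plane spanned by the two gradients. They hold at $m=\eta=0$, and their derivative in $\eta$ is invertible there. The implicit function theorem gives a continuously differentiable solution $\eta_1(m)$ near $0$, with $\eta_1(0)=0$. Put $\eta_2(m)=m-\eta_1(m)$. Both maps are $O(\|m\|_\infty)$ near $0$.

Apply Lemma 11 with $w=p_1$, $v_1=\nabla s(p_1)/\|\nabla s(p_1)\|_\infty$, and $v_i=0$ for $i>1$. Take $\tau$ small enough that the values stay in the prescribed neighborhood and in the cube. The instance depends only on $u_1$, which we let range over $[2T]$.

Put $G_{u_1}=\{x\in\mathbb N^k:x_1=u_1\}$. Outside this set, the observation is $s(p_1)$ or $s(p_2)$, and which one occurs depends only on the queried point. On this set, for small $\tau$, the value is
$$s(p_1+\tau a_{u_1}v_1)\ge s(p_1)+\tfrac12\tau a_{2T}\langle\nabla s(p_1),v_1\rangle.$$
The inner product is positive, so Lemma 7 finishes the proof. ∎

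The hypothesis holds for every $s_\lambda$, for the augmented Chebyshev scalarization of ParEGO [Kno06], for log-sum-exp smoothings of the minimum, and for the product of the objectives.

## 5 Hypervolume Regret Bounds

The instances in Theorem 12 are chosen after the weight. That is the appropriate test of a guarantee required for every scalarization. In this section the instance is fixed first, and the algorithm chooses the weights.

We use two elementary facts about subsets of $[0,1]^k$.

**(H1)** If every $y\in Y$ has some $y'\in Y'$ with $y'\ge y-\delta\mathbf 1$, then $\mathcal{HV}(Y)-\mathcal{HV}(Y')\le k\delta$. To see this, discard the part of the region dominated by $Y$ that lies outside $[\delta,1]^k$, which has volume at most $k\delta$. Translate the remainder by $-\delta\mathbf 1$.

**(H2)** Every $Y$ has a subset $Y'$ of at most $m^{k-1}$ points that satisfies the hypothesis of (H1) with $\delta=1/m$. To construct it, partition the first $k-1$ coordinates into cubes of side $1/m$. In each occupied cube, keep a point whose last coordinate is within $1/m$ of the supremum there.

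**Theorem 14.** *Let $\mathcal B$ have rate $\alpha$.*

*(a) With vector feedback, some algorithm guarantees $R(X_T)=O(T^{-\alpha}+T^{-1/(k-1)})$.*

*(b) With free weights, some algorithm guarantees $R(X_T)=O((\log T)^{-\alpha})$. If $\beta>0$, some algorithm guarantees*
$$R(X_T)=O\bigl(T^{-\beta}\log^{\omega+k-1}T+T^{-1/(k-1)}\bigr).$$

*Conversely, the following hold for every randomized algorithm.*

*(c) Even with vector feedback, there are kernel balls of rate $\alpha$ that force $\mathbb E\,R(X_T)=\Omega(T^{-\alpha})$ and $\mathbb E\,R(X_T)=\Omega(T^{-1/(k-1)})$, respectively.*

*(d) With free weights, $\mathcal B_*$ forces $\mathbb E\,R(X_T)=\Omega(a_{2T})$, even on instances whose Pareto frontier is a single point.*

*Proof.* Since $R\le1$, we may assume in (a) and (b) that $T$ exceeds a sufficiently large constant. Let $m=\lfloor(T/2)^{1/(k-1)}\rfloor$.

(a) Use half the budget and Lemma 5 to obtain $\widehat F$ with uniform error $\delta=O(T^{-\alpha})$, and clip it to $[0,1]^k$. Apply (H2) to $\widehat F(\mathcal X)$ and query the corresponding points. By (H1), the error is at most $k(2\delta+1/m)$.

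(b) The first bound follows from Lemma 6 and (H1). For the second, we define a *probe* of a point $x$, which uses at most $k+1$ queries.

A query with equal weights gives $\theta=\min_if_i(x)$. If $\theta=0$, we call $x$ *masked*. Otherwise, for each $i$, query with weight proportional to $e_i+\theta(\mathbf 1-e_i)$. Since $f_{i'}(x)/\theta\ge1\ge f_i(x)$ for all $i'$, this query gives $f_i(x)$. We then know $F(x)$, and call $x$ *revealed*.

Write $\pi(y)=\prod_iy_i$, and let $\delta>0$ be a threshold chosen below. Maintain the set $\mathcal C$ of instances consistent with all probes so far. Call $x$ *live* if $\pi(F'(x))>\delta$ for some $F'\in\mathcal C$. Continue probing as long as there is a live point $x$ such that
$$|f'_i(x)-f''_i(x)|>\delta\quad\text{for some }i\text{ and some }F',F''\in\mathcal C,$$
and probe such a point each time. Divide the probes into $k+1$ types: the masked ones, and the revealed ones classified by this index $i$.

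Suppose a type occurs $N$ times, at points $x_1,\dots,x_N$ in that order.

- For the masked type, let $F^t$ witness that $x_t$ was live. The matrix $\pi(F^t(x_{t'}))$ vanishes for $t'<t$, and its diagonal entries exceed $\delta$.
- For a revealed type, let $g_t=(f'_i-f''_i)/2\in\mathcal B$ be the half-difference used at $x_t$. The matrix $g_t(x_{t'})$ vanishes for $t'<t$, and its diagonal entries exceed $\delta/2$ in absolute value.

Lemma 8 applies to both matrices. For the second, make the other $k-1$ factors equal to $1$ by taking $g=0$ and $\mu=-1$. In either case, $\delta=O(N^{-\beta}\log^\omega(eN))$.

Now take $N=\lfloor T/(2(k+1)^2)\rfloor$ and $\delta=CT^{-\beta}\log^\omega T$, with $C$ large enough to violate this bound. No type can then occur $N$ times, so probing stops within $T/2$ queries. We may assume that $\delta<1$.

Choose any $\widehat F\in\mathcal C$. On the live points, it is within $\delta$ of $F$. Apply (H2) to the image of the live points under $\widehat F$, and query the selected points. By (H1), we lose at most $k(2\delta+1/m)$ of the hypervolume of the live points.

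Every other point satisfies $\pi(F(x))\le\delta$. These points dominate a subset of $\{y\in[0,1]^k:\pi(y)\le\delta\}$, whose volume is
$$\delta\sum_{j=0}^{k-1}\frac{\log^j(1/\delta)}{j!}=O(\delta\log^{k-1}T).$$
Adding the two losses proves (b).

(c) In $\mathcal B_{\rm add}$, take $n=2T$, $u\in[n]$, and
$$f_1(x)=\tau_0\bigl(1+n^{-\alpha}\chi(nx_1-u+1)\bigr),\qquad f_2=\dots=f_k=\tau_0.$$
Missing the slab $x_1\in((u-1)/n,u/n)$ costs hypervolume $\tau_0^kn^{-\alpha}$. Lemma 7 gives the first bound.

The second rate is due to Zhang [Zha24], and we give a proof for our setting. Let $\mathcal X$ be the probability simplex in $\mathbb R^k$, and let $F(x)=x$. The linear kernel ball contains these objectives. It has every rate, because $k$ values determine a linear function.

For $\delta\in(0,1)$, the layer $\{y\ge0:1-\delta\le\sum_iy_i\le1\}$ is dominated by $F(\mathcal X)$ and has volume at least $\delta/k!$. One point of $F(\mathcal X)$ dominates at most $\delta^k/k!$ of it. Taking $\delta=(2T)^{-1/(k-1)}$ gives $R(X_T)\ge\delta/(2\,k!)$.

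(d) Apply Lemma 11 with the standard split, $w=\frac12\mathbf 1$, $v_1=e_1$, and $v_i=0$ for $i>1$. Let $u_1$ range over $[2T]$. The Pareto frontier is the single point $w+\tau a_{u_1}e_1$, attained on $G_{u_1}=\{x\in\mathbb N^k:x_1=u_1\}$.

Outside $G_{u_1}$, a query with weight $\lambda$ returns $0$ at the shares and at $o_1,o_2$, and returns $s_\lambda(w)$ elsewhere. All objective vectors outside $G_{u_1}$ are at most $w$. Missing $G_{u_1}$ therefore costs at least $2^{1-k}\tau a_{2T}$, and Lemma 7 applies. ∎

Thus, when $\beta>0$, hypervolume error $\epsilon$ is achievable from scalarized values with
$$\widetilde O\bigl(\epsilon^{-1/\beta}+\epsilon^{-(k-1)}\bigr)$$
evaluations, and neither exponent can be lowered. This answers the question of [GZ20] about the factor $l$ for these classes. For general balls with $\alpha\le1/2$, the worst-case number of evaluations is $\exp(\Theta(\epsilon^{-1/\alpha}))$, however the weights are chosen.

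## 6 Conclusion

A single-objective rate on a ball does transfer to its hypervolume scalarizations, at two separate worst-case costs. Keeping the weight fixed divides the exponent by $k$, and changing the weight avoids this cost. Outside Hilbert spaces, one objective can also hide the evaluations that are informative about another. This subtracts $1/2$ from the exponent or makes the rate logarithmic, and no choice of weights avoids it. Observing the objective vector avoids both costs.

These are worst-case statements over classes, and particular classes can lose less. The polynomial bounds for scalar feedback match only up to logarithmic factors, and our algorithms are not claimed to be computationally efficient. We have not determined the best rates under noise, or when Definition 4 is weakened to a randomized guarantee. It also remains open how much of the division by $k$ persists when a single weight is drawn at random after the instance is fixed.

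## A Missing Proofs

**Proof of Lemma 5 (Linear Recovery).** Let $S_n$ be the set queried by the $n$-step algorithm on the zero function. If $f\in\mathcal B$ vanishes on $S_n$, the algorithm makes the same queries on $f$ and on $-f$, and sees only zeros. Hence
$$f\in\mathcal B,\quad f|_{S_n}=0\quad\Longrightarrow\quad\|f\|_\infty\le Kn^{-\alpha}.\tag{1}$$

Fix $x$. On the convex symmetric set $W=\{f|_{S_n}:f\in\mathcal B\}$, the function
$$q(y)=\sup\{f(x):f\in\mathcal B,\ f|_{S_n}=y\}$$
is bounded and concave. The origin is in the relative interior of $W$, so $q$ has a supergradient $c(x)$ there. Thus
$$f(x)-\langle c(x),f|_{S_n}\rangle\le q(0)\le Kn^{-\alpha}.$$
Applying this also to $-f$ gives the required rule.

For the converse, reconstruct $f$ with uniform error $\delta>0$, and query a point that maximizes the reconstruction to within $\delta$. Its value is at least $\sup f-3\delta$. Budgets bounded by a constant are covered by increasing $K$. ∎

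In the next two proofs, $L_j$ denotes the linear rule for $n=2^j$, and $L_{-1}=0$. Put $D_j=L_j-L_{j-1}$ and $A=K(1+2^\alpha)$. Then $D_j$ uses at most $2^{j+1}$ values, and every $f\in\mathcal B$ satisfies
$$f=\sum_{j\ge0}D_jf,\qquad\|D_jf\|_\infty\le A2^{-\alpha j}.\tag{2}$$

**Proof of Lemma 6 (Nets).** View $f\mapsto D_jf(x)$ as an element $E_j(x)$ of $\ell_\infty(\mathcal B)$. As $x$ varies, it stays in a subspace of dimension at most $2^{j+1}$ and has norm at most $A2^{-\alpha j}$.

Fix $m\ge0$. For each $j\le m$, cover these elements by balls of radius $\rho_j=A2^{-\alpha m}2^{j-m}$. The standard volume bound gives a cover of size at most
$$\bigl(3\cdot2^{(\alpha+1)(m-j)}\bigr)^{2^{j+1}}.$$
Label $x$ by a choice of balls containing $E_0(x),\dots,E_m(x)$. The logarithm of the number of labels is at most
$$\sum_{j\le m}2^{j+1}\bigl(\log3+(\alpha+1)(m-j)\log2\bigr)\le C2^m.$$
If $x$ and $x'$ have the same label, then for every $f\in\mathcal B$,
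$$|f(x)-f(x')|\le2\sum_{j\le m}\rho_j+2K2^{-\alpha m}\le6A2^{-\alpha m}.$$
Keep one point for each label that occurs, and take the largest $m$ with $C2^m\le\log T$. If there is no such $m$, then $T$ is bounded and any single point suffices. ∎

**Proof of Lemma 8 (Product Determinants).** For an $N\times N$ matrix $B$, let $\gamma_2(B)$ be the infimum of $\max_t\|\xi_t\|\cdot\max_{t'}\|\zeta_{t'}\|$ over all Hilbert space representations $B_{tt'}=\langle\xi_t,\zeta_{t'}\rangle$. We use the following standard properties.

- $\gamma_2$ is a norm that bounds every entry.
- Both $\gamma_2$ and rank are submultiplicative under entrywise products, by tensoring the representations.
- The trace norm satisfies $\|B\|_*\le N\gamma_2(B)$, because the trace norm of a product is at most the product of the Frobenius norms.
- $\gamma_2(B)\le\sqrt{\operatorname{rank}B}\,\max_{t,t'}|B_{tt'}|$. This consequence of John's theorem is proved in [LMSS07].

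*Step 1: decompose each factor.* We claim that each matrix $M^i_{tt'}=g^i_t(x_{t'})-\mu^i_{t'}$ can be written as $\sum_{j\ge0}M^i_j$, with
$$\operatorname{rank}M^i_j\le C2^j,\qquad\gamma_2(M^i_j)\le C2^{-\beta j},\tag{3}$$
for a constant $C\ge1$. The offset matrix has rank at most $1$ and $\gamma_2$ at most $1$, so it can be included in the term $j=0$.

For a general ball, use the matrices with entries $D_jg^i_t(x_{t'})$. They have rank at most $2^{j+1}$. By (2) and the last property above, their $\gamma_2$ norm is at most $A2^{(j+1)/2}2^{-\alpha j}$. This proves (3) with $\beta=\alpha-1/2$.

For a kernel ball, write $g^i_t=\langle\theta^i_t,\phi(\cdot)\rangle$. Let $\Pi_j$ be the orthogonal projection onto the span of $\phi(S_{2^j})$, and let $\Pi_{-1}=0$. By (1),
$$\|(I-\Pi_j)\phi(x)\|=\sup\{f(x):f\in\mathcal B,\ f|_{S_{2^j}}=0\}\le K2^{-\alpha j}.$$
Use the matrices with entries $\langle\theta^i_t,(\Pi_j-\Pi_{j-1})\phi(x_{t'})\rangle$. They have rank at most $2^{j+1}$ and $\gamma_2$ norm at most $A2^{-\alpha j}$. This proves (3) with $\beta=\alpha$.

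*Step 2: expand the product.* Since $\beta>0$, the entrywise product $M=M^1\circ\dots\circ M^k$ expands into an absolutely convergent sum of terms $M^1_{j_1}\circ\dots\circ M^k_{j_k}$. At most $(m+1)^{k-1}$ terms have $j_1+\dots+j_k=m$. Each of these has rank at most $C^k2^m$ and $\gamma_2$ norm at most $C^k2^{-\beta m}$.

Let $B_m$ be the sum of the terms with $j_1+\dots+j_k<m$. Then, for every $m\ge0$,
$$\operatorname{rank}B_m\le r_m:=C^km^{k-1}2^m,\qquad\|M-B_m\|_*=O\bigl(N(m+1)^{k-1}2^{-\beta m}\bigr).$$

*Step 3: bound the singular values.* For $n\in[N]$, let $m$ be the largest integer with $r_m\le n/2$. It exists because $r_0=0$. We have $2^m\le n$, so $m+1\le2\log(eN)$. Also $r_{m+1}>n/2$, which gives
$$2^{-m}<4C^k(m+1)^{k-1}/n.$$
By Weyl's inequality, the $n$-th largest singular value of $M$ satisfies
$$\sigma_n(M)\le\sigma_{n-\operatorname{rank}B_m}(M-B_m)\le\frac{2\|M-B_m\|_*}{n}=O\bigl(Nn^{-1-\beta}\log^\omega(eN)\bigr).$$
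Multiply over $n\in[N]$ and use $N!\ge(N/e)^N$. This yields $|\det M|^{1/N}=O(N^{-\beta}\log^\omega(eN))$. ∎

**Proof of Lemma 9 (Additive Kernels).** We use two standard facts about the Matérn kernel [WS93, Wen05; see also Bul11]. Its RKHS on $[0,1]$ is the Sobolev space $H^{\alpha+1/2}[0,1]$, with an equivalent norm. Kernel interpolation at $n$ equally spaced points has uniform error $O(n^{-\alpha})$ on its unit ball.

Every $f\in\mathcal B_{\rm add}$ is a sum $\sum_ig_i(x_i)$ in which each $g_i$ has norm at most $1$. Constants belong to the Sobolev space, so each function $t\mapsto f(te_i)$ has norm $O(1)$. Interpolate these $k$ functions and use
$$f(x)=\sum_if(x_ie_i)-(k-1)f(0).$$
This is a linear rule with $O(n)$ values and error $O(n^{-\alpha})$. Lemma 5 gives rate $\alpha$.

A change of variables in the Fourier integral shows that the squared $H^{\alpha+1/2}(\mathbb R)$ norm of $t\mapsto n^{-\alpha}\chi(nt-u+1)$ is
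$$\int|\widehat\chi(\zeta)|^2\,(n^{-2}+\zeta^2)^{\alpha+1/2}\,d\zeta\le\|\chi\|^2_{H^{\alpha+1/2}}.$$
A function $g(x_i)$ has additive RKHS norm at most $\sqrt k\,\|g\|$. A sufficiently small $\tau_0$ therefore works for all the stated functions. ∎

**Proof of Lemma 10 (Sketches).** Let $n=4^j$. In each case we construct unit vectors $\xi_u$ and put $\psi_j(u)=\sqrt{a_u}\,\xi_u$.

*Case $\alpha\le1/2$.* Choose $\xi_1,\xi_2,\dots\in\{\pm n^{-1/2}\}^n$ successively so that
$$|\langle\xi_u,\xi_v\rangle|\le\delta_u:=\sqrt{6\log(u+2)/n}\qquad\text{for all }u<v.$$
This is possible at every step. By Hoeffding's inequality, a uniformly random $\xi_v$ violates the condition for a given $u$ with probability at most $2(u+2)^{-3}$, and these probabilities sum to less than $1$.

Since $2\alpha\le1$, we have $\min\{1,\delta_u\}\le\delta_u^{2\alpha}$. For $u<v$, it follows that
$$|\langle\psi_j(u),\psi_j(v)\rangle|\le a_u\delta_u^{2\alpha}=(6/n)^\alpha.$$

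*Case $\alpha>1/2$.* We use graphs of polynomials, as in [DeV07]. Put $q=2^j$ and $\beta=\alpha-1/2$. List all polynomials over $\mathbb F_q$ as $Q_1,Q_2,\dots$ in order of nondecreasing degree. There are $q^d$ polynomials of degree below $d$, so $\deg Q_v\le\log_qv$.

Work in $\mathbb R^n\oplus\mathbb R^{\mathbb F_q^2}$, which has dimension $2n$. For $u\le n$, let $\xi_u$ be the $u$-th unit vector in the first summand. For $u>n$, let $\xi_u$ be $q^{-1/2}$ times the indicator of the graph of $Q_u$ in the second summand.

Only pairs $n<u<v$ can have a nonzero inner product. For such a pair, write $v=q^r$, where $r>2$. The polynomials $Q_u$ and $Q_v$ agree at no more than $r$ points, so $\langle\xi_u,\xi_v\rangle\le r/q$. Therefore
$$|\langle\psi_j(u),\psi_j(v)\rangle|\le q^{-\beta}\,q^{-\beta r/2}\,\frac rq\le q^{-2\alpha}\sup_{r\ge2}\,r\,2^{-\beta(r-2)/2}.$$
The supremum is finite because $\beta>0$, and $q^{-2\alpha}=4^{-\alpha j}$. ∎
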